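\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}

\title{The Information Limit for Target-Set Certification:\\
A Short Proof by Conditional Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Sequential studies with heterogeneous strata may need to certify that an effect
is positive under every mixture in a target set. Hait (2026) proved that, with
Gaussian strata, any procedure of level $\alpha$ and power $1-\beta$ needs at
least $\kl(1-\beta,\alpha)/\Gamma^*$ observations on average. We give a short,
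self-contained proof of this theorem at full strength. It follows one bounded
quantity, the conditional type~I error of the procedure. Jensen's inequality
for a single normal variable limits the progress that this quantity can make
in one observation, and summing over observations gives the bound. The proof
uses no likelihood ratio of a stopped sample, no Wald identity, and neither the
chain rule nor the data-processing inequality for relative entropy.

\section{Introduction}

A stratified sequential study chooses where to sample and when to stop. When
the population of interest is uncertain, it may be asked to show that a
weighted mean is positive for several weight vectors at once. The design
question is then how many observations no sampling or stopping rule can avoid.

Hait (2026, Theorem~6.15) answers this question for Gaussian strata. The other
theorems of that paper concern particular allocation rules and confidence
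sequences. This one constrains every valid procedure, and it is the result
treated here. It belongs to a line of bounds that begins with Wald (1945) and
includes the characteristic time of Garivier and Kaufmann (2016).

Hait's proof quotes the change-of-measure inequality of Kaufmann, Capp\'e, and
Garivier (2016), which contains the probabilistic work. The standard proofs of
that inequality compare two laws of an entire sample whose length and
composition depend on the data. We avoid this comparison as follows.

\begin{enumerate}
\item First, we summarize each history by the probability that the procedure
would go on to certify if all later data came from a null parameter. This
number absorbs every future sampling and stopping decision.
\item Second, we compare the null with the truth for one observation only. The
resulting inequality telescopes, and all its terms are bounded.
\end{enumerate}

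The theorem is Hait's, and conditional error is a classical notion. The
contribution is the use of the latter to prove the former.
Section~\ref{sec:relation} credits each ingredient and compares the argument
with existing proofs.

\section{Robust target-set certification}

\subsection{Targets and procedures}

There are $J$ Gaussian strata with known variances $\sigma_j^2>0$, and $M$
target distributions $Q^{(m)}=(q_1^{(m)},\ldots,q_J^{(m)})$ in the probability
simplex $\Delta_J$. The true mean vector $\delta$ has gaps
$g_m=(Q^{(m)})^\top\delta>0$ for all $m$. The robust null is
\[
\mathcal H_{0,+}=\bigcup_{m=1}^M
\{\delta'\in\mathbb R^J:(Q^{(m)})^\top\delta'\le0\}.
\]

A \emph{history} $h$ consists of a random seed, whose law does not depend on
the means, and the finite list of outcomes seen so far. A \emph{procedure} is
a measurable rule that, at each history, either selects the next stratum or
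stops, with or without declaring robust positivity. The seed allows any of
these choices to be randomized.

Under a mean vector $\theta$, an observation from stratum $j$ has conditional
law $N(\theta_j,\sigma_j^2)$ given the history. We therefore write the $t$th
outcome as $\theta_{A_t}+\sigma_{A_t}Z_t$, where $A_t$ is the selected stratum
and $Z_1,Z_2,\ldots$ are independent standard normal variables, independent of
the seed.

Let $\tau\le\infty$ be the number of observations taken, $N_j(\tau)$ the number
taken from stratum $j$, and $E$ the event that the procedure stops and
declares. For $0<\alpha<1-\beta\le1$, the procedure is
\emph{$(\alpha,\beta)$-valid} at $\delta$ if
\[
\Prob_\delta(E)\ge1-\beta,
\qquad
\Prob_{\delta'}(E)\le\alpha\quad\text{for all }\delta'\in\mathcal H_{0,+}.
\]
It need not stop under the null.

\subsection{Gaussian information limit}

For $w\in\Delta_J$, put
\[
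V_m(w)=\sum_{j=1}^J\frac{(q_j^{(m)})^2\sigma_j^2}{w_j},
\qquad
\Gamma^*=\max_{w\in\Delta_J}\min_m\frac{g_m^2}{2V_m(w)}\in(0,\infty),
\]
with $0/0=0$ and $c/0=\infty$ for $c>0$. Write
$\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with $0\log0=0$.

\begin{theorem}[Information-theoretic lower bound; Hait 2026]\label{thm:main}
If a procedure is $(\alpha,\beta)$-valid at $\delta$ and
$\E_\delta\tau<\infty$, then
\begin{equation}\label{eq:main}
\E_\delta\tau\ge\frac{\kl(1-\beta,\alpha)}{\Gamma^*}.
\end{equation}
If moreover $\Prob_\delta(E)=1$, then
$\E_\delta\tau\ge\log(1/\alpha)/\Gamma^*$.
\end{theorem}

Appendix~\ref{app:main} contains the proof, which relies only on the definition
in the next section.

\section{Conditional error as a measure of progress}\label{sec:error}

Fix $\delta'\in\mathcal H_{0,+}$. The \emph{conditional error} $p(h)$ is the
probability that the procedure, continued from the history $h$ on fresh data
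with means $\delta'$, ever declares. It is defined at every history by
integrating over the fresh normal variables, so it is measurable by Fubini's
theorem.

Let $H_t$ be the history after $\min(t,\tau)$ observations, let $(h,x)$ denote
$h$ followed by the outcome $x$, and let $Z$ be standard normal. The definition
gives three facts.

\begin{enumerate}
\item[(a)] $\E_\delta\,p(H_0)=\Prob_{\delta'}(E)\le\alpha$, because $H_0$ is
just the seed.
\item[(b)] If the procedure selects stratum $j$ at $h$, then
$p(h)=\E\,p(h,\delta_j'+\sigma_jZ)$, by conditioning on the first fresh
observation.
\item[(c)] If the procedure stops at $h$, then $p(h)=1$ if it declares and
$p(h)=0$ otherwise.
\end{enumerate}

The idea is to evaluate this null probability along the \emph{true} data.
Consider a procedure that always declares under $\delta$. By (a) and (c),
$\log p(H_t)$ must rise on average from at most $\log\alpha$ to $0$. By (b) and
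Jensen's inequality, an observation from stratum $j$ raises it on average by at
most $(\delta_j-\delta_j')^2/(2\sigma_j^2)$. For a suitable $\delta'$, these
gains average at most $\Gamma^*$ per observation, so $\log(1/\alpha)/\Gamma^*$
observations are needed. The formal proof applies this reasoning to a positive
affine function of $p$, which accounts for $\beta$ and keeps the logarithm
bounded.

\section{Relation to change of measure and adaptive design}
\label{sec:relation}

\subsection{Existing proofs}

Kaufmann, Capp\'e, and Garivier (2016, Lemma~1) prove their inequality in three
parts. They establish a change-of-measure formula at a stopping time
(Lemma~18). They apply conditional Jensen inequalities on an event and its
complement, treating events of probability zero or one separately (Lemma~19).
They then evaluate the expected stopped log-likelihood ratio by Wald's
identity. Hait (2026) adds the monotonicity of $\kl$ and a constrained
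minimization over each null half-space. Table~1 shows what replaces each step.

\begin{center}
\textbf{Table 1. Steps in a complete proof of Theorem~\ref{thm:main}}

\smallskip
\begin{tabular}{@{}p{0.47\textwidth}p{0.47\textwidth}@{}}
\toprule
\textbf{Change-of-measure proof} & \textbf{Conditional-error proof}\\
\midrule
Likelihood ratio of a stopped adaptive sample & Shift of one normal variable\\
Wald's identity for an unbounded random sum & Telescoping of bounded terms\\
Reduction to $\kl$, and its monotonicity & Reading off two terminal values\\
Projection onto each null half-space & Substitution of one null point\\
\bottomrule
\end{tabular}
\end{center}

Garivier, M\'enard, and Stoltz (2019) give a streamlined derivation from the
chain rule and the data-processing inequality. It rests on those two general
theorems and is carried out at a fixed horizon, with the stopping-time version
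noted in their Remark~2. Degenne and Serr\'e (2026, Section~6.2) prove a
stronger inequality for general composite nulls by rerunning the procedure on
one table of observations. They recover the change-of-measure inequality by
bounding the resulting fixed-design quantities by relative entropies. The
present proof needs neither general theorems on relative entropy nor a
reduction to fixed designs.

\subsection{Origin of the ingredients}

Conditional rejection probabilities come from stochastic curtailment and
adaptive trial design (Lan, Simon, and Halperin 1982; Proschan and Hunsberger
1995; M\"uller and Sch\"afer 2004). Fact~(b) says that they form a martingale
under the null. Ramdas et al.\ (2020) and Koning and van Meer (2025) use this
martingale to characterize and construct anytime-valid tests. Here its growth
under the alternative bounds the sample size. We are not aware of an earlier
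proof of the lower bound along these lines.

The one-observation inequality~\eqref{eq:step} is the elementary half of the
variational formula of Donsker and Varadhan (1975), for a normal shift.
Telescoping it is the dual counterpart of the chain rule. The use of the
logarithm of a conditional expectation as a potential is familiar from
stochastic control (Fleming 1978). Taking the allocation from expected sample
counts follows Garivier and Kaufmann (2016). The null point~\eqref{eq:null} is
the minimizer in Hait's projection, although we never need to show that it
minimizes anything. Juneja and Krishnasamy (2019) study the same
union-of-half-spaces geometry for exponential families.

\section{Limitations and extensions}

The comparison in Table~1 concerns proofs written out in full. If the
change-of-measure inequality is taken as given, Hait's remaining deduction is
also short. We do not improve the constant or address its attainment.

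The summation in our proof does not depend on normality. Changing the
one-observation inequality gives the general inequality of Kaufmann, Capp\'e,
and Garivier, without assuming mutual absolute continuity or termination under
the null.

\begin{proposition}[Arbitrary stratum laws]\label{prop:general}
Let $P=(P_j)$ and $R=(R_j)$ be two families of stratum laws. Suppose that
$\E_P\tau<\infty$, $\Prob_P(E)\ge1-\beta$, and $\Prob_R(E)\le\alpha$, where
$0<\alpha<1-\beta\le1$. Then, with $0\cdot\infty=0$,
\begin{equation}\label{eq:general}
\sum_j\E_PN_j(\tau)\,\KL(P_j\Vert R_j)\ge\kl(1-\beta,\alpha).
\end{equation}
\end{proposition}

Appendix~\ref{app:general} gives the modification. Setting
$w_j=\E_PN_j(\tau)/\E_P\tau$ and taking the infimum over ternary null families
$R$ yields the finite-support lower bound in Hait (2026, Proposition~6.18).

\section{Conclusion}

To certify a target set, a procedure must drive its conditional error from at
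most $\alpha$ up to one, against every null parameter. Each observation permits
only limited progress. Adding up that progress against one explicit null gives
the Gaussian information limit with its exact constant.

\section{References}

Degenne, R\'emy, and Ga\"etan Serr\'e. 2026. ``The Optimal Rates of Sequential
Testing and Bandit Identification.'' arXiv preprint arXiv:2612.05673.

Donsker, Monroe D., and S. R. S. Varadhan. 1975. ``Asymptotic Evaluation of
Certain Markov Process Expectations for Large Time, I.'' Communications on Pure
and Applied Mathematics 28 (1): 1--47.

Fleming, Wendell H. 1978. ``Exit Probabilities and Optimal Stochastic
Control.'' Applied Mathematics and Optimization 4: 329--346.

Garivier, Aur\'elien, and Emilie Kaufmann. 2016. ``Optimal Best Arm
Identification with Fixed Confidence.'' Proceedings of Machine Learning
Research 49: 998--1027.

Garivier, Aur\'elien, Pierre M\'enard, and Gilles Stoltz. 2019. ``Explore
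First, Exploit Next: The True Shape of Regret in Bandit Problems.'' Mathematics
of Operations Research 44 (2): 377--399.

Hait, Subir. 2026. ``Target-Aware Sequential Inference: Pooled versus
Stratified Anytime-Valid Designs.'' arXiv preprint arXiv:2609.37873.

Juneja, Sandeep, and Subhashini Krishnasamy. 2019. ``Sample Complexity of
Partition Identification Using Multi-Armed Bandits.'' In Proceedings of the
32nd Conference on Learning Theory. arXiv:1811.05654.

Kaufmann, Emilie, Olivier Capp\'e, and Aur\'elien Garivier. 2016. ``On the
Complexity of Best-Arm Identification in Multi-Armed Bandit Models.'' Journal
of Machine Learning Research 17 (1): 1--42.

Koning, Nick W., and Sam van Meer. 2025. ``Anytime Validity Is Free: Inducing
Sequential Tests.'' arXiv preprint arXiv:2501.03982.

Lan, K. K. Gordon, Richard Simon, and Max Halperin. 1982. ``Stochastically
Curtailed Tests in Long-Term Clinical Trials.'' Sequential Analysis 1 (3):
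207--219.

M\"uller, Hans-Helge, and Helmut Sch\"afer. 2004. ``A General Statistical
Principle for Changing a Design Any Time During the Course of a Trial.''
Statistics in Medicine 23 (16): 2497--2508.

Proschan, Michael A., and Sally A. Hunsberger. 1995. ``Designed Extension of
Studies Based on Conditional Power.'' Biometrics 51 (4): 1315--1324.

Ramdas, Aaditya, Johannes Ruf, Martin Larsson, and Wouter Koolen. 2020.
``Admissible Anytime-Valid Sequential Inference Must Rely on Nonnegative
Martingales.'' arXiv preprint arXiv:2009.03167.

Wald, Abraham. 1945. ``Sequential Tests of Statistical Hypotheses.'' The Annals
of Mathematical Statistics 16 (2): 117--186.

\clearpage
\section*{Appendix}
\appendix

\section{Proof of the information-theoretic lower bound}\label{app:main}

We may assume $\beta>0$. Indeed, a valid procedure with $\Prob_\delta(E)=1$ is
$(\alpha,\beta)$-valid for every small $\beta>0$, and
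$\kl(1-\beta,\alpha)\to\log(1/\alpha)$ as $\beta\downarrow0$.

\paragraph{One null point.}
Let $n_j=\E_\delta N_j(\tau)$ and fix $B>\E_\delta\tau=\sum_jn_j$. Choose
$w\in\Delta_J$ with $Bw_j>n_j$ for all $j$, so that every $w_j$ is positive. By
the definition of $\Gamma^*$, some $m$ has $g_m^2/(2V_m(w))\le\Gamma^*$. Put
\begin{equation}\label{eq:null}
s_j=\frac{g_m\,q_j^{(m)}\sigma_j}{w_jV_m(w)},
\qquad
\delta_j'=\delta_j-\sigma_js_j.
\end{equation}
Then $\sum_jq_j^{(m)}\sigma_js_j=g_m$, so $\delta'\in\mathcal H_{0,+}$. Also
$\sum_jn_js_j^2/2\le Bg_m^2/(2V_m(w))\le B\Gamma^*$.

\paragraph{One observation.}
Let $p$ be the conditional error for $\delta'$, and set
\[
v(h)=\frac{1-\beta}{\alpha}\,p(h)+\frac{\beta}{1-\alpha}\,\{1-p(h)\}.
\]
Since $0<\beta/(1-\alpha)<1<(1-\beta)/\alpha$, the function $\log v$ is
bounded. Moreover, $v$ is an increasing affine function of $p$ that equals $1$
at $p=\alpha$. Hence (a) gives
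$\E_\delta\log v(H_0)\le\log\E_\delta v(H_0)\le0$.

Suppose the procedure selects stratum $j$ at $h$. The density of $Z-s_j$ is
$e^{-s_jz-s_j^2/2}$ times that of $Z$. By (b) and Jensen's inequality,
\begin{equation}\label{eq:step}
\log v(h)
=\log\E\bigl[v(h,\delta_j+\sigma_jZ)\,e^{-s_jZ-s_j^2/2}\bigr]
\ge\E\log v(h,\delta_j+\sigma_jZ)-\frac{s_j^2}{2}.
\end{equation}

\paragraph{Summation.}
Under $\delta$, the history following $h$ is distributed as
$(h,\delta_j+\sigma_jZ)$, while a stopped history does not change.
Averaging~\eqref{eq:step} over $h=H_t$ therefore gives
\[
\E_\delta\log v(H_{t+1})-\E_\delta\log v(H_t)
\le\sum_j\Prob_\delta(\tau>t,\ A_{t+1}=j)\,\frac{s_j^2}{2}.
\]
For each $j$, these probabilities sum over $t\ge0$ to $n_j$. Thus
$\E_\delta\log v(H_t)\le\sum_jn_js_j^2/2\le B\Gamma^*$ for every $t$. Under
$\delta$ we have $\tau<\infty$ almost surely, so bounded convergence and (c)
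yield
\[
B\Gamma^*\ge\E_\delta\log v(H_\tau)
=\Prob_\delta(E)\log\frac{1-\beta}{\alpha}
+\Prob_\delta(E^c)\log\frac{\beta}{1-\alpha}
\ge\kl(1-\beta,\alpha).
\]
The last inequality holds because the first logarithm is positive, the second
is negative, and $\Prob_\delta(E)\ge1-\beta$. Letting
$B\downarrow\E_\delta\tau$ proves~\eqref{eq:main}. \hfill$\square$

\section{Proof of the extension to arbitrary stratum laws}\label{app:general}

Again assume $\beta>0$, and let $n_j=\E_PN_j(\tau)$. Strata with $n_j=0$ are
almost surely never selected under $P$. We may assume
$\KL(P_j\Vert R_j)<\infty$ for the other strata, since
otherwise~\eqref{eq:general} is trivial. For these strata let
$\ell_j=dP_j/dR_j$, which is positive $P_j$-almost surely.

Define $p$ and $v$ as before, with the fresh data drawn from $R$. If the
procedure selects such a stratum $j$ at $h$, then
\[
\begin{aligned}
\log v(h)=\log\int v(h,x)\,dR_j(x)
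&\ge\log\int\frac{v(h,x)}{\ell_j(x)}\,dP_j(x)\\
&\ge\int\log v(h,x)\,dP_j(x)-\KL(P_j\Vert R_j).
\end{aligned}
\]
The first inequality discards the set $\{\ell_j=0\}$, and the second is
Jensen's. This is~\eqref{eq:step} with $\KL(P_j\Vert R_j)$ in place of
$s_j^2/2$. The summation in Appendix~\ref{app:main} then gives
\[
\sum_jn_j\KL(P_j\Vert R_j)\ge\E_P\log v(H_\tau)\ge\kl(1-\beta,\alpha).
\tag*{$\square$}
\]

\end{document}
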